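# The Capacity of Multivariate Super-Resolution without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many point sources can be recovered from a blurred $d$-dimensional image with $M^d$ pixels, if nonnegativity is the only prior? The known guarantee for arbitrary positions allows $(M-1)/2$ sources, and sums of squares allow about $(M/2)^d$ generic ones. Counting parameters forbids more than $M^d/(d+1)$. For the ideal low-pass blur and independent uniform positions, we prove that the convex feasibility program exactly recovers $cM^d/(d\log d)$ sources. Here $c$ is an absolute constant, $d\ge2$ and the odd integer $M$ are arbitrary, and no separation is imposed. The logarithm cannot be removed: when $d\to\infty$ and $M=d^{o(1)}$, there is a sharp phase transition at $M^d/(d\log d)$ sources. Both results transfer to arbitrarily tight Cauchy-distributed clusters under any tensor product of extended Tchebychev systems, including the Gaussian blur.

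**Keywords.** Super-resolution, nonnegative measures, dual certificates, phase transition, Tchebychev systems

## 1 Introduction

An imaging device turns point sources into overlapping spots and records them on finitely many pixels. Super-resolution asks for the positions and intensities of the sources. Guarantees for sources of arbitrary sign usually require a minimum distance between them [CF14].

For nonnegative sources this requirement can be dropped. Schiebinger, Robeva and Recht [SRR18] showed this in one dimension using Tchebychev systems ($T$-systems). Eftekhari et al. [ETTTT21] showed that it suffices to find any nonnegative measure consistent with the image. The planar case was treated in [EBT21], and all dimensions by Kurmanbek and Robeva [KR22]. Their theorem recovers every configuration of $K$ sources from a grid with $M\ge 2K+1$ pixels per side. This spends $(2K+1)^d$ pixels on $K(d+1)$ unknowns. The worst case does require such a grid, since all sources may lie on one axis-parallel line.

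For typical configurations, the known certificates are sums of squares of polynomials of half the available degree [KPRO16, GHJV]. They handle roughly $(M/2)^d$ sources and cannot handle $((M+1)/2)^d$ generic ones. The same count appears in harmonic retrieval [LS02]. It falls short of the parameter count by a factor exponential in $d$. García, Hernández, Junca and Velasco, who work with moments of bounded total degree, expect convex optimization to reach the parameter count [GHJV, Theorem 1.3 and the discussion after Remark 3.5].

We show that, for random sources and tensor grids, this expectation is correct up to a factor $O(\log d)$, and that this factor is needed.

### Mathematical setup

Let $d\ge2$, $M=2n+1\ge3$ and $N=M^d$. We measure length in pixels, so the field of view is the torus $\mathbb T=(\mathbb R/M\mathbb Z)^d$, of volume $N$. We represent $w\in\mathbb T$ in $[-M/2,M/2]^d$ and write $|w|$ for its Euclidean norm. The point-spread function is the ideal low-pass filter
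$$\Psi(w)=\prod_{j=1}^dD(w_j),\qquad D(t)=\frac{\sin\pi t}{M\sin(\pi t/M)} .$$
This is a periodic instance of the tensor product model of [KR22]. Put $\Psi_x=\Psi(\cdot-x)$. The image of a measure $\mu$ is $\Phi\mu=(\int\Psi_p\,d\mu)_p$, where $p$ runs over the $N$ integer points of $\mathbb T$.

The functions $\Psi_p$ are an orthonormal basis of the space $H\subset L^2(\mathbb T)$ of real trigonometric polynomials of degree at most $n$. Degree always means degree in each variable. For $g\in H$ we have $g(x)=\langle g,\Psi_x\rangle$.

The unknown measure is $\mu=\sum_{k=1}^Ka_k\delta_{\theta_k}$, with $a_k>0$ and support $\Theta$. Given data with $\|\mathbf y-\Phi\mu\|_F\le\delta$, and $\delta'\ge\delta$, the feasibility program is
$$\text{find a measure }\hat\mu\ge0\text{ with }\|\mathbf y-\Phi\hat\mu\|_F\le\delta'. \tag{1.1}$$
Throughout, the positions $\theta_k$ are independent and uniform on $\mathbb T$. The intensities are arbitrary and may depend on the positions.

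### Summary of results

Section 2 treats the *noiseless case*. Theorem 2.2 shows that (1.1) recovers $cN/(d\log d)$ sources for all $M$ and $d$. For large $M$, such a sample contains large clusters far smaller than a pixel. Theorem 2.3 locates the exact threshold $(1+o(1))N/(d\log d)$ when $M=d^{o(1)}$. Theorem 2.4 carries both statements to the non-periodic model of [KR22]. Section 3 treats the *noisy case*, with error bounds that hold up to the threshold.

The threshold has a heuristic explanation. About $N'=Nd^{d/2}$ small balls are needed to cover $\mathbb T$. For a Gaussian $N\times N'$ matrix, the weak threshold of Donoho and Tanner [DT09] is $N/(2\log(N'/N))$, which equals $N/(d\log d)$. Their theorem and the universality theorem of [BLM15] concern random matrices. Here the measurements are deterministic, and there is a continuum of arbitrarily coherent columns.

All proofs are in the appendices. The letters $c,C$ denote positive constants, absolute unless indicated otherwise. The notation $o(1)$ refers to $d\to\infty$.

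## 2 The noiseless case

Let $\delta=\delta'=0$.

**Definition 2.1 (Certified and obstructed sets).** A finite set $\Theta$ is *certified* if

- some nonnegative $Q\in H$ vanishes exactly on $\Theta$ and has positive definite Hessian there, and
- elements of $H$ can take arbitrary values and gradients on $\Theta$.

It is *obstructed* if $\sum_{\theta\in\Theta}\delta_\theta$ has the same image as a measure $\nu$ that dominates a positive multiple of Lebesgue measure.

If $\Theta$ is certified, then $\mu$ is the unique solution of (1.1). Indeed, every solution has $\int Q\,d\hat\mu=0$, so it is supported on $\Theta$, and interpolation determines its weights. If $\Theta$ is obstructed, then $\mu+t(\nu-\sum\delta_\theta)$ is another solution for small $t>0$.

**Theorem 2.2 (Recovery on every grid).** *There is an absolute constant $c>0$ such that, for every $d\ge2$, every odd $M\ge3$ and every*
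$$K\le c\,\frac{M^d}{d\log d},$$
*the set $\Theta$ is certified with probability at least $1-M^{-d}$.*

This is within a factor $O(\log d)$ of optimal on every grid. If $K(d+1)>N$, the analytic map from positions and intensities to images has fibers of positive dimension through almost every point. The next theorem shows that the logarithm is necessary.

**Theorem 2.3 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$. Let $d\to\infty$ with $\log M=o(\log d)$; for instance, $M\ge3$ may be fixed. With probability tending to one:*

*(a) if $K\le(1-\varepsilon)M^d/(d\log d)$, then $\Theta$ is certified;*

*(b) if $K\ge(1+\varepsilon)M^d/(d\log d)$, then $\Theta$ is obstructed.*

Smooth functions $\psi_1,\dots,\psi_M$ on $[0,1]$ form an *extended $T$-system* if every nontrivial combination has at most $M-1$ zeros, counted with multiplicity. Distinct translates of a Gaussian are an example [KS66]. Let $\zeta_k=\tan(\pi\theta_k/M)$, taken coordinatewise. These vectors have independent standard Cauchy coordinates.

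**Theorem 2.4 (Tight clusters under a $T$-system blur).** *Consider (1.1) on $[0,1]^d$ with the measurement functions $\prod_j\psi^{(j)}_{m_j}(t_j)$, where each family $\{\psi^{(j)}_m\}_{m=1}^M$ is an extended $T$-system. Fix an interior point $t^0$ and place the sources at $t^0+h\zeta_k$. For all sufficiently small $h>0$, depending on $\Theta$, the true measure is the unique solution if $\Theta$ is certified, and is not the unique solution if $\Theta$ is obstructed.*

***Outline of the proofs of Theorems 2.2 and 2.3.*** We reveal the sources one at a time and let the certificate evolve as a martingale. At each step we subtract approximately $\Psi_z$ at the new source $z$, while preserving all earlier double zeros. Random evolutions that preserve the constraints already reached are used by Lovett and Meka [LM15] and by Klartag [K25].

Each source imposes $d+1$ constraints, and the obvious estimate of their effect on the variance loses a factor $d$. Two lemmas remove this loss. Write
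$$J_xg=\big(g(x),\nabla g(x)/s\big),\qquad s^2=\tfrac{\pi^2}{3}(1-M^{-2}),\qquad \tau=e^{-\log^2d}.$$
We call $J_xg$ the *jet* of $g$ at $x$. The orthogonal projection onto a subspace $E\subset H$ is $P_E$.

**Lemma 2.5 (Volume is bounded by dimension).** *For every $\gamma>0$ and every subspace $E\subset H$,*
$$\operatorname{vol}\{z:\|P_EJ_z^*\|>\gamma\}\le C_\gamma\dim E .$$

**Lemma 2.6 (Corrections with bounded covariance).** *Let $d$ be large and $0<\gamma\le1/2$. Let $H'\subset H$ be a subspace, and suppose $\|(I-P_{H'})J_z^*\|\le\gamma$ on a measurable set $Z\subset\mathbb T$. Let $v:Z\to\mathbb R^{d+1}$ be measurable with $|v|\le1$. Then there is a measurable field $r_z\in H'$ with*
$$J_zr_z=v(z),\qquad\|r_z-J_z^*v(z)\|\le2\gamma, \tag{2.1}$$
*such that every unit vector $\psi\in H$ satisfies*
$$\int_Z\big(|\langle r_z,\psi\rangle|-4\tau\big)_+dz\le d^{-0.35d}, \tag{2.2}$$
$$\int_Z\langle r_z,\psi\rangle^2dz\le C_\gamma . \tag{2.3}$$

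The idea of obtaining updates with bounded covariance from convex duality comes from discrepancy theory [BDG19].

Sources that lie close together are built into the initial value of the martingale. Put
$$k_0=1000,\qquad R=\sqrt{\log d},\qquad\omega(w)=\prod_j\big(1+(w_j/8k_0)^2\big)^{-1/2}.$$
Call $x,x'$ *adjacent* if $\omega(x-x')\ge\tau$. Let $Y$ be the set of sources adjacent to another source, and let $\Omega_0$ be the set of points adjacent to no point of $Y$. Let $H_0\subset H$ consist of the functions with zero jets on $Y$. Write $m_Y(x)=\min(1,\operatorname{dist}(x,Y)^2)$, and define $m_\Theta$ likewise. The norm $\|g\|_{C^l}$ is the supremum of all derivatives of order at most $l$ along unit directions.

**Lemma 2.7 (Close sources).** *Let $d$ be large, $M\le d^{30}$ and $K\le N$. With probability at least $1-N^{-2}/2$, the set $Y$ has the following properties.*

*(a) Any jets of norm at most one on $Y$ are attained by some $g\in H$ with $\|g\|\le d^CN$.*

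*(b) $\|(I-P_{H_0})J_z^*\|=o(1)$ uniformly for $z\in\Omega_0$.*

*(c) Some $Q_0\in H_0$ satisfies $(1-o(1))m_Y\le Q_0\le d^C$, and $\|Q_0-1\|_{C^2(B(z,R))}=o(1)$ uniformly for $z\in\Omega_0$.*

*(d) If $M\le d^{1/10}$, then $Y=\emptyset$ and $Q_0=1$.*

**Proposition 2.8 (Dual certificate on grids of polynomial side).** *Fix $\eta\in(0,1)$. Let $d$ be large, $M\le d^{30}$, $d^{-2}\le\rho\le1/(d\log d)$ and $K\le\rho N$. Except with probability*
$$\tfrac34N^{-2}+Nd^{o(d)}\Big(e^{-c_\eta/\rho}+d^{d/2}e^{-(1-\eta)/(2\rho)}\Big), \tag{2.4}$$
*the following hold. Some $Q\in H$ vanishes on $\Theta$ and satisfies $c_\eta m_\Theta\le Q\le d^C$. Any jets of norm at most one on $\Theta$ are attained by some $g\in H$ with $\|g\|\le d^{Cd}$.*

*If $M\le d^{1/10}$, then in addition $Q\le C$, the sources are more than $\log d$ apart, and a unit jet at one source with zero jets at the others is attained with $\|g\|\le2$.*

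For larger $M$ we glue these certificates over blocks. The few sources in exceptional blocks are absorbed by a second factor of small degree. Multiplying certificates is a device of Morgenshtern and Candès [MC16].

For Theorem 2.3(b) we construct the competing measure as a random Riesz product, a form of Kahane's multiplicative chaos [Ka85]. Above the threshold, the low-pass part of this product is essentially its constant and linear terms.

## 3 The noisy case

Let $\hat\mu$ solve (1.1), and let $\Delta=\|\Phi\hat\mu-\Phi\mu\|_1$ be the total discrepancy over the pixels. Then $\Delta\le\sqrt N(\delta+\delta')$.

**Theorem 3.1 (Stability up to the threshold).** *In the setting of Theorem 2.3(a), with probability tending to one, the following hold for all intensities, all noise and every solution $\hat\mu$:*
$$\int m_\Theta\,d\hat\mu\le C_\varepsilon\Delta,\qquad\max_k\big|\hat\mu(B(\theta_k,1))-a_k\big|\le C_\varepsilon\Delta .$$

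The first bound controls spurious mass and displacement, and the second controls the intensities. The constant does not depend on $d$, $M$ or $K$.

## 4 Discussion

For random sources, nonnegativity alone needs only $O(\log d)$ pixels per unknown. For large $d$, the certificates that achieve this cannot be sums of squares of polynomials of half the degree. Our proof does not give an efficient algorithm for solving (1.1) in this range.

Two quantitative questions remain. First, we expect the threshold of Theorem 2.3 to hold uniformly in $M$, but for general $M$ we have only placed it between $cN/(d\log d)$ and $N/(d+1)$. Second, our constant $c$ is small, so we do not improve on sums of squares when $d=2$ or $3$. For large planar grids, the number of recoverable random sources per pixel remains undetermined between $1/4$ and $1/3$.

## A Estimates for the point-spread function

Let $\xi$ be uniform on the frequency set $\frac{2\pi}M\{-n,\dots,n\}^d$, so that $\Psi(w)=\mathbb Ee^{i\xi\cdot w}$. Its coordinates are independent, symmetric, bounded by $\pi$, and of variance $s^2$. Hence, for unit $u$ and $l\le4$,
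$$\|\Psi_x\|=1,\quad\|\partial_u^l\Psi_x\|^2=\mathbb E(u\cdot\xi)^{2l}\le C_0^2,\quad J_xJ_x^*=I,\quad\int|J_zg|^2dz\le Cd\|g\|^2. \tag{A.1}$$
In particular $\|g\|_{C^4}\le C_0\|g\|$ on $H$. A *test vector at $x$* is a vector $\psi=\partial^l_u\Psi_x$ with $l\le3$, the derivative being taken in $x$. It satisfies $\langle g,\psi\rangle=\partial_u^lg(x)$.

**Nets.** Bernstein's inequality gives $\|\partial_ug\|_\infty\le\pi\sqrt d\|g\|_\infty$ on $H$. So for large $d$, the maximum of $|\partial_u^lg(x)|$ over a $1/d$-net of pairs $(x,u)$ is at least half its supremum. When $M\le d^{30}$, there is such a net with at most $d^{40d}$ elements. The same size bound holds for a $1/d$-net of $\{J_z^*v:z\in\mathbb T,\ |v|=1\}$.

**Decay.** We have $|D(t)|\le(1+t^2)^{-1/2}$ for $|t|\le M/2$. For $t^2\ge1/3$ this follows from $|D(t)|\le1/(2|t|)$. For $t^2\le1/3$, the bound $\cos y\le1-2y^2/\pi^2$ gives $0\le D(t)\le1-t^2/2$. Consequently
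$$|\Psi(w)|\le(1+|w|^2)^{-1/2},\qquad\int|\Psi|^p\le(C/p)^{d/2}\quad(p\ge2). \tag{A.2}$$

A test vector $\psi$ at $x$, and a unit vector $J_z^*v$, are each within $Ch$ of a combination of finite differences of translates of $\Psi$ with step $h\le1$. If $|x-z|\ge R/2$, their inner product is therefore at most $Ch+Ch^{-4}/R$. Thus
$$|J_z\psi|=o(1)\quad\text{uniformly for }|x-z|\ge R/2. \tag{A.3}$$

**Peaks are rare.** For $g\in H$ with $\|g\|\le1$ and $d$ large,
$$\operatorname{vol}\{z:|J_zg|>\tau\}\le d^{-d/2+o(d)}\le d^{-0.4d}. \tag{A.4}$$
Indeed, expanding $\Psi^k$ shows that any frequency is a sum of $k$ frequencies of $H$ in at most $N^{k-1}\int|\Psi|^k$ ways. Parseval and Cauchy–Schwarz then give $\int g^{2k}\le\|g\|^{2k}\int|\Psi|^k$. Take $k=\lfloor d/\log^2d\rfloor$ and apply Markov's inequality at level $\tau/d$ to each of the $d+1$ components of $J_zg$. Each resulting set has volume at most $(Cd/\tau)^{2k}(C/k)^{d/2}=d^{-d/2+o(d)}$.

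## B Proofs of Lemmas 2.5 and 2.6

**Lemma 2.5.** Let $q(z)=\|P_E\Psi_z\|^2$, and let $(B_{\xi\xi'})$ be the matrix of $P_E$ in the orthonormal Fourier basis. Then
$$q(z)=N^{-1}\sum_{\xi,\xi'}B_{\xi\xi'}e^{i(\xi-\xi')\cdot z},\qquad\sum|B_{\xi\xi'}|^2=\dim E.$$
The number of pairs with $\xi-\xi'=\zeta$ is $N\prod_j(1-|\zeta_j|/2\pi)\le Ne^{-|\zeta|/2\pi}$. By Parseval and Cauchy–Schwarz, for $l=0,1,2$,
$$\int|\nabla^lq|^2\le\sup_\zeta\big(|\zeta|^{2l}e^{-|\zeta|/2\pi}\big)\dim E\le C\dim E .$$

Fix $h\in(0,1)$. Outside a set of volume $Ch^{-6}\dim E$, the quantities $q,|\nabla q|,|\nabla^2q|$ are all at most $h^3$. Third directional derivatives of $q$ are bounded by (A.1). So at such a point $z$ we have $q(z+hu)\le Ch^3$ for every unit $u$, and
$$\|P_E\partial_u\Psi_z\|\le h^{-1}\big(\sqrt{q(z+hu)}+\sqrt{q(z)}\big)+Ch\le C\sqrt h .$$
Hence $\|P_EJ_z^*\|\le C\sqrt h$. Choose $h$ so that this is at most $\gamma$. ∎

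**Lemma 2.6.** Let $\mathcal R\subset L^2(Z;H')$ be the set of fields satisfying (2.1) and (2.2). It is closed, bounded and convex, hence weakly compact. By the minimax theorem it suffices to show the following: for every positive semidefinite operator $W$ on $H'$ of trace one, some $r\in\mathcal R$ has $\int_Z\langle r_z,Wr_z\rangle\,dz\le C_\gamma$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W$, followed by zeros. Let $E_i$ be the span of the first $i$ eigenvectors, and put $P_i=P_{H'}-P_{E_i}$. For $z\in Z$ let $i=i(z)\ge0$ be the largest index with $\|P_{E_i}J_z^*\|\le\gamma$. Then $G=J_zP_iJ_z^*\succeq(1-2\gamma^2)I$. Define
$$r_z=P_iJ_z^*G^{-1}v(z).$$
We have $J_zr_z=v$ and $\|r_z\|^2=v^TG^{-1}v\le2$. Also $\|r_z-J_z^*v\|^2=\|r_z\|^2-|v|^2\le4\gamma^2$. This is (2.1).

Next, $|\langle r_z,\psi\rangle|\le2\max_i|J_zP_i\psi|$. The projections are nested, so $\|P_i\psi-P_{i'}\psi\|^2=\big|\|P_i\psi\|^2-\|P_{i'}\psi\|^2\big|$. Therefore at most $\tau^{-2}+1$ of the vectors $P_i\psi$ form a $\tau$-net of them all. By (A.4), $|\langle r_z,\psi\rangle|\le4\tau$ outside a set of volume $(\tau^{-2}+1)d^{-0.4d}$. This gives (2.2).

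Finally $\langle r_z,Wr_z\rangle\le2\lambda_{i(z)+1}$. By Lemma 2.5,
$$\int_Z\lambda_{i(z)+1}dz=\sum_l(\lambda_l-\lambda_{l+1})\operatorname{vol}\{z:i(z)<l\}\le C_\gamma\sum_ll(\lambda_l-\lambda_{l+1})=C_\gamma .\qquad∎$$

When we apply the lemma, we choose the admissible field of least $L^2$ norm. It is unique and depends measurably on the data.

## C Proof of Lemma 2.7

Let $U=\{\omega\ge\tau/2\}$. Markov's inequality with exponent $p=d/\log^2d$ gives
$$\operatorname{vol}U\le(2/\tau)^p(C/p)^{d/2}\le d^{-d/3}.$$
Also $\int\omega\le(C\log d)^d$. The function $\sqrt{2\log(1/\omega)}$ is 1-Lipschitz, because $t^2/(1+t^2)^2\le\log(1+t^2)$. In particular, non-adjacent points are more than $\log d$ apart.

If $M\le d^{1/10}$, then $\mathbb P(Y\ne\emptyset)\le Nd^{-d/3}\le N^{-2}/2$, and we are done. Assume now that $M>d^{1/10}$.

**Sparsity of $Y$.** We claim that, except with probability $d^{-100d}$:

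1. distinct sources are at least $d^{-200}$ apart;
2. every $x\in\mathbb T$ is adjacent to at most $k_0$ sources;
3. for every $x$, the points $y\in Y$ not adjacent to $x$ satisfy $\sum\omega(x-y)\le C\tau$.

The first statement is a union bound. Since $\omega$ changes by a factor at most $2$ over distance $1/d$, it suffices to treat the other two on a $1/d$-net. For a net point $x$, the set $x+U$ contains more than $k_0$ sources with probability at most $d^{-k_0d/3}$. This proves the second statement.

For the third, give an edge $\{y,y'\}$ of the adjacency graph the weight $\min(\omega(x-y),\tau)+\min(\omega(x-y'),\tau)$, which is at most $2\tau$. By the second statement, the edges split into $2k_0$ matchings. If the total weight exceeds $8k_0^2\tau$, some matching has weight above $4k_0\tau$. The sum of the products of weights over ordered $k_0$-tuples of disjoint edges is then at least $\tau^{k_0}$. By independence, this sum has expectation at most $(\operatorname{vol}U\int\omega)^{k_0}$. So the event has probability at most $d^{-k_0d/4}$, which proves the claim.

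**Interpolation.** Fix $y\in Y$. For each other source $y'$ adjacent to $y$, choose a coordinate $j=j(y')$ in which they differ by at least $d^{-201}$. For $0\le l\le d$, let $S$ consist of these coordinates, together with $l$ if $l\ge1$. Put
$$\ell_{y,l}(x)=\sigma_l(x-y)\prod_{y'}\frac{\sin^2(\pi(x_j-y'_j)/M)}{\sin^2(\pi(y_j-y'_j)/M)}\prod_{j\notin S}D(x_j-y_j),$$
where $\sigma_0=1$ and $\sigma_l(w)=\sin(2\pi w_l/M)$.

These functions lie in $H$ and have zero jets at each $y'$. Their jets at $y$ form a triangular matrix whose inverse has norm at most $d^C$. We have $|S|\le k_0$, and each factor of $\omega$ is at least $1/M$. We therefore obtain linear maps $L_y:\mathbb R^{d+1}\to H$ with
$$J_yL_y=I,\qquad J_{y'}L_y=0,\qquad\|L_y\|\le d^C,\qquad\|J_xL_y\|\le d^C\omega(x-y).$$

The block matrix $(J_{x}L_y)_{x,y\in Y}$ differs from the identity by a matrix whose block row and column sums are at most $d^C\tau=o(1)$. Inverting it, and using Bernstein's inequality, shows that any jets $(v_y)$ are attained by some $g\in H$ with
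$$\|g\|\le d^C\sum_y|v_y|,\qquad\|g\|_{C^2}\le d^C\max_y|v_y|. \tag{C.1}$$
This proves (a).

For (b), let $z\in\Omega_0$ and $\psi=J_z^*v$ with $|v|=1$. The product form of $\Psi$ gives $|J_y\psi|\le d^C\omega(z-y)$. By (C.1), some $g$ with $\|g\|\le d^C\tau$ has $\psi-g\in H_0$.

**The initial certificate.** Choose an odd integer $m\in[M/8k_0,M/5k_0]$, and put
$$\beta(w)=\prod_j\Big(\frac{\sin(\pi mw_j/M)}{m\sin(\pi w_j/M)}\Big)^2\le\omega(w),\qquad 1+f=(1-\beta)(1+d^{500}\beta).$$
Then $f$ has degree at most $n/k_0$. The function $f$ and its first two derivatives are bounded by $d^C\omega$. Moreover
$$1+f(w)\ge\min\big(1,d^{500}(1-\beta(w))\big)\ge\min(1,cd^{500}|w|^2).$$
In the product $F(x)=\prod_{y\in Y}(1+f(x-y))$, at most one factor is therefore below $1$. Hence $m_Y\le F\le d^C$, and $F$ has zero jets on $Y$.

Expand the product, and let $F_0\in H$ be the sum of the terms with at most $k_0$ factors $f$. Every omitted term involves a point not adjacent to $x$. By the Leibniz rule,
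$$\|F-F_0\|_{C^2}\le(1+d^C)^{k_0}\big(e^{d^C\tau}-1\big)\le d^{C}\tau .$$
Use (C.1) to interpolate the jets of $F-F_0$ on $Y$ by $g$, and set $Q_0=F_0+g$. Then $Q_0-F$ has zero jets on $Y$ and $C^2$ norm $o(1)$. So $|Q_0-F|\le o(1)m_Y$.

Finally, let $x\in B(z,R)$ with $z\in\Omega_0$. The Lipschitz bound above gives $\omega(x-y)\le\sqrt\tau$ for all $y\in Y$. So $F-1$ and its first two derivatives are at most $d^C\sqrt\tau$ at $x$. This proves (c). ∎

## D Proof of Proposition 2.8

Condition on the labels and positions of the sources in $Y$, and assume that $Y$ satisfies Lemma 2.7. The remaining sources $z_1,\dots,z_m$ are uniform among pairwise non-adjacent tuples in $\Omega_0$. Given all the others, each is uniform on a set of volume at least $N-K\operatorname{vol}U$. So the conditional density of $z_t$ given $z_1,\dots,z_{t-1}$ is at most $(1+o(1))/N$.

Let $H_t$ consist of the functions in $H_0$ with zero jets at $z_1,\dots,z_t$. Put $P_t=P_{H_t}$ and $\Pi_t=I-P_t$. Let $\Omega_t$ consist of the points of $\Omega_0$ adjacent to none of $z_1,\dots,z_t$. Fix $\gamma=1/(500C_0k_0)$. Then fix $\alpha>0$ small in terms of $\eta$, and put $\epsilon=\gamma\alpha$.

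We use two probabilistic facts.

- If at most $N$ adapted events each have conditional probability at most $Cd^{-d/3}/N$, then more than $k_0$ of them occur with probability at most $d^{-300d}$. This is a union bound over $k_0$-tuples.
- Freedman's inequality [F75]: a martingale with increments bounded by $b$ and total conditional variance at most $V$ deviates by $\lambda$ with probability at most $2\exp(-\lambda^2/(2V+b\lambda))$.

**Step 1: new constraints are almost orthogonal to old ones.** We claim that, except with probability $d^{-200d}$,
$$\|\Pi_tJ_z^*\|\le\epsilon\quad\text{for all }t\text{ and all }z\in\Omega_t. \tag{D.1}$$
For a fixed unit vector $\psi$, put $b_i=|J_{z_i}P_{i-1}\psi|$. By (A.4), at most $k_0$ of the $b_i$ exceed $\tau$. By (A.1) and Freedman's inequality, the squares of the others sum to at most $C\rho d+\sqrt\tau=o(1)$. Both statements hold, with the claimed probability, for all $\psi$ in a $1/d$-net of $\{J_z^*v:|v|=1\}$.

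Suppose (D.1) first fails at time $t$, for $z\in\Omega_t$ and a unit vector $\psi'=J_z^*v$. Lemma 2.7(b) gives $t\ge1$. Let $\psi$ be a net point near $\psi'$. For $i\le t$ we have $J_{z_i}P_{i-1}J_{z_i}^*\succeq I/2$, so
$$\|\Pi_i\psi\|^2-\|\Pi_{i-1}\psi\|^2\le2b_i^2.$$
Both $z$ and $z_i$ lie in $\Omega_{i-1}$, and they are not adjacent. By (A.3),
$$b_i\le1/d+|J_{z_i}\psi'|+\|J_{z_i}\Pi_{i-1}\|\,\|\Pi_{i-1}\psi'\|\le\epsilon^2+o(1).$$
Thus $\|\Pi_t\psi'\|^2\le2k_0\epsilon^4+o(1)<\epsilon^2$, a contradiction.

By exchangeability, we may apply (D.1) with each $z_i$ placed last. Then a unit jet at $z_i$, with zero jets at all other sources, is attained by a function of norm at most $2$. Together with Lemma 2.7(a), this proves the interpolation claims of the proposition.

**Step 2: the martingale.** Start from $Q_0$. Given $Q_{t-1}\in H_{t-1}$, let
$$Z_t=\{z:\|\Pi_{t-1}J_z^*\|\le\epsilon,\ |J_z(Q_{t-1}-1)|\le\alpha\}.$$
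Since $J_z\Psi_z=J_z1$, the vector $v(z)=J_z(Q_{t-1}-P_{t-1}\Psi_z)$ has norm at most $2\alpha$ on $Z_t$. Apply Lemma 2.6 to $v/2\alpha$ in $H_{t-1}$, and put $h_z=P_{t-1}\Psi_z+2\alpha r_z$. For $z\in Z_t$ and unit $\psi$,
$$J_zh_z=J_zQ_{t-1},\qquad\|h_z-\Psi_z-J_z^*v(z)\|\le5\gamma\alpha,\qquad\int_{Z_t}\langle h_z,\psi\rangle^2dz\le1+C\alpha. \tag{D.2}$$
The last bound uses (2.3) and $\int\langle P_{t-1}\Psi_z,\psi\rangle^2dz=\|P_{t-1}\psi\|^2$.

Let $E_z$ be the orthogonal projection onto the range of $P_{t-1}J_z^*$. Then $\|E_zg\|^2\le2|J_zP_{t-1}g|^2$. Off $Z_t$, set $h_z=0$ and $E_z=0$. Write $\mathbb E_t$ for expectation over $z_t$ given the past. By (A.1), $\|\mathbb E_tE_{z_t}\|\le Cd/N$. We may therefore define
$$b=(I-\mathbb E_tE_{z_t})^{-1}\mathbb E_th_{z_t}\in H_{t-1},\qquad Q_t=Q_{t-1}-h_{z_t}+(I-E_{z_t})b .$$
The increment has conditional mean zero. If $z_t\in Z_t$, then $Q_t\in H_t$. Otherwise we *halt*, and set all later increments to zero.

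By (D.2), $\|b\|\le3/\sqrt N$, so $\mathbb E_t\|E_{z_t}b\|^2\le Cd/N^2$. For unit $\psi$, the increment $X_t=\langle Q_t-Q_{t-1},\psi\rangle$ is the centered version of $-\langle h_{z_t}+E_{z_t}b,\psi\rangle$. Hence
$$|X_t|\le3,\qquad\mathbb E_tX_t^2\le(1+C\alpha)/N .$$

Call a step *large* if $|X_t|>7\tau$. By (A.4) and (2.2), this has conditional probability at most $Cd^{-d/3}/N$. Deleting the large steps thus changes the total conditional mean by $o(1)$. Fix a constant $\lambda>0$ and a time interval $(t_0,t]$. Since $\tau=o(\rho)$, our two probabilistic facts show that, except with probability
$$p(\lambda)=2\exp\big(-(1-C\alpha)\lambda^2/2\rho\big)+d^{-300d},$$
the interval contains at most $k_0$ large steps, and the other steps sum to at most $\lambda+o(1)$ in absolute value.

Now let $\psi$ be a test vector at $x$, determined at time $t_0$. Except with probability $p(\lambda)$,
$$|\langle Q_t-Q_{t_0},\psi\rangle|\le(\lambda+3k_0+1)\|\psi\|. \tag{D.3}$$
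If no $z_i$ with $t_0<i\le t$ lies within $R/2$ of $x$, then (D.2) and (A.3) bound each large step by $5\gamma\alpha C_0+o(1)$. In that case, on the same event,
$$|\langle Q_t-Q_{t_0},\psi\rangle|\le\lambda\|\psi\|+\alpha/50. \tag{D.4}$$

**Step 3: smoothness.** Apply (D.3) with $\lambda=30$, for all $t$ and a $1/d$-net of test vectors. Except with probability $d^{-100d}$,
$$\|Q_t-Q_0\|_{C^3}\le C\quad\text{for all }t. \tag{D.5}$$
On this event, a net of mesh $1/\log d$ determines the first two derivatives, and the values, up to $o(1)$.

**Step 4: near the sources.** Let $z$ be determined at time $t_0$, and suppose no $z_i$ with $t_0<i\le t$ lies within $2R$ of $z$. A $1/\log d$-net of pairs $(x,u)$ with $x\in B(z,R)$ has $d^{o(d)}$ elements. Apply (D.4) on this net with $\lambda=\alpha/50C_0$, and use (D.5). This gives
$$\|Q_t-Q_{t_0}\|_{C^2(B(z,R))}\le\alpha/10. \tag{D.6}$$
The estimate on the net fails with probability at most $q=d^{o(d)}p(\alpha/50C_0)$.

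We use (D.6) in three cases:

- for $z\in Y$, on the interval $(0,m]$;
- for $z=z_t$, on $(t,m]$;
- for $z=z_t$, on $(0,t-1]$.

In the third case $z_t$ is not known in advance. However, for each fixed $z$ the failure event on the net is determined at time $t-1$, and $z_t$ has conditional density at most $2/N$. By Fubini, failure at $z=z_t$ has probability at most $2q$. All three cases together cost at most $3Nq$.

The third case, (D.1) and Lemma 2.7(c) give $z_t\in Z_t$ for every $t$. So the process never halts, and $Q=Q_m$ has zero jets on $\Theta$.

On $B(z_t,R)$, (D.2) and (D.6) give $Q=1-\Psi_{z_t}+e$, where $e$ has $C^2$ norm at most $C\alpha$ and zero jet at $z_t$. By (A.2), $1-\Psi(w)\ge\frac14\min(1,|w|^2)$. Hence $Q\ge m_\Theta/8$ on this ball. Within distance $1$ of $Y$ we have $|Q-Q_0|\le\alpha m_Y$, so $Q\ge m_\Theta/2$ there.

**Step 5: away from the sources.** The torus has a $1/\log d$-net of size $Nd^{d/2+o(d)}$. Apply (D.4) on it with $\psi=\Psi_x$ and $\lambda=1-\eta/4$. For small $\alpha$,
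$$p(\lambda)\le2e^{-(1-\eta)/(2\rho)}+d^{-300d}.$$
At every point not covered by Step 4, (D.5) and Lemma 2.7(c) now give
$$Q\ge1-(1-\eta/4)-\alpha/50-o(1)\ge\eta/8 .$$
The upper bounds on $Q$ follow from (D.5). The failure probabilities sum to at most (2.4). ∎

## E Proof of Theorem 2.2

Say that a set is *certified in degree $n'$* if Definition 2.1 holds with polynomials of degree at most $n'$. If disjoint sets are certified in degrees $n'$ and $n''$, then their union is certified in degree $n'+n''$. To see this, use the certificate $Q'Q''$ and interpolants of the form $Q''g'+Q'g''$.

**Sums of squares.** Almost surely, every $W\subset\Theta$ with $|W|\le(2n_1+1)^d$ is certified in degree $2n_1+1$. Indeed, by analyticity, $W$ almost surely has Lagrange polynomials $\ell_w$ of degree $n_1$. A certificate is
$$\sum_{w\in W}\ell_w^2\sum_j\sin^2\frac{\pi(x_j-w_j)}M+\Big(1-\sum_{w\in W}\ell_w\Big)^2 .$$
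The functions $\ell_w^2$ and $\ell_w^2\sin(2\pi(x_j-w_j)/M)$ interpolate all jets.

Taking $2n_1+1\in\{n-1,n\}$ covers all $K\le(M/5)^d$. By decreasing $c$, we may therefore assume that $d$ is large.

**The case $M\le d^{30}$.** Apply Proposition 2.8 with $\eta=1/2$ and $\rho=c_0/(d\log d)$. For a small absolute $c_0$, the failure probability is at most $N^{-2}$. This proves the theorem in this range.

On the same event, $\Theta$ has the following *majorant property*, analogous to the one that $T^*$-systems provide in [ETTTT21, KR22]:

> For every $f\in C^2(\mathbb T)$ there is $g\in H$ with $g\ge f$, $\ g=f$ on $\Theta$, and $\|g\|_{C^2}\le e^{d^2}\|f\|_{C^2}$.

To obtain $g$, interpolate the jets of $f$ and add $d^{Cd}\|f\|_{C^2}Q$.

Conversely, the existence of such majorants, with any norm bound, implies that $\Theta$ is certified. The conditions force $\nabla g=\nabla f$ on $\Theta$. For the certificate, take $f\ge0$ vanishing exactly on $\Theta$, with positive definite Hessians there.

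**The case $M>d^{30}$: blocks.** Put
$$L=2d^5+1,\qquad q=\lfloor(1-2/d)n/d^5\rfloor,\qquad\ell=M/q .$$
Then $L\le\ell\le(1+C/d)L$. A *block* is a half-open cube of side $\ell$ centered at a point $b\in(\ell/4)\mathbb Z^d$. There are $(4q)^d$ blocks, and each point lies in $4^d$ of them. The map $x\mapsto Lx/\ell$ takes each block bijectively onto $(\mathbb R/L\mathbb Z)^d$. It pulls polynomials of degree $d^5$ back to polynomials of degree $qd^5$ on $\mathbb T$.

Call a block *good* if it contains at most $K_0=c_0L^d/(d\log d)$ sources and their images have the majorant property. Since $\ell^d\le CL^d$, the expected number of sources in a block is at most $K_0/2$ when $c$ is small. By Chernoff's bound and the previous case, a block is bad with probability at most $2L^{-2d}\le d^{-10d}$.

Let $W$ be the set of sources that lie in some bad block. By Cauchy–Schwarz,
$$\mathbb E|W|\le(4q)^dL^dd^{-5d}\le4^dd^{-5d}N .$$
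Moving one source changes the status of at most $2\cdot4^d$ blocks. Each block that changes status holds at most $K_0+1$ sources. So $|W|$ changes by at most $d^{6d}$. The bounded differences inequality gives
$$\mathbb P\big(|W|>N(5d)^{-d}\big)\le\exp(-Nd^{-15d})\le e^{-\sqrt N}\le1/N .$$
Outside this event, $W$ is certified in degree at most $n/d$, by the sum of squares with $n_1=\lfloor n/4d\rfloor$. It remains to certify $\Theta\setminus W$ in degree at most $(1-1/d)n$.

**Gluing.** Let $\kappa$ be the multiple of
$$\Big(\frac{\sin(4\pi qt/M)}{4q\sin(\pi t/M)}\Big)^{2d^3}$$
with integral one. Its degree is at most $4qd^3\le n/d$. Bernstein's inequality shows that the normalizing factor is at most $\pi$. Hence, for $\ell/4\le|t|\le M/2$,
$$\kappa(t)+|\kappa'(t)|\le Cd^3(\ell/8|t|)^{2d^3-2}.$$
Put $w=\kappa*1_{[-\ell/8,\ell/8]}$ and $w_b(x)=\prod_jw(x_j-b_j)$. These functions are nonnegative and $\sum_bw_b=1$. In one variable, the translates of $|w'|$ and $|w''|$ have bounded sums. Summing coordinate by coordinate gives, for $l\le2$,
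$$\sum_{b:\ \|x-b\|_\infty\ge3\ell/8}|\partial_u^lw_b(x)|\le d^C4^{-d^3}. \tag{E.1}$$

Choose cutoffs $0\le\chi_b\le1$ of $C^2$ norm at most $d^C$, equal to $1$ where $\|x-b\|_\infty\le3\ell/8$ and supported where $\|x-b\|_\infty\le0.4\ell$.

Let $\|f\|_{C^2}\le1$. For a good block, cut $f$ off inside the block, leaving it unchanged on the support of $\chi_b$. Apply the majorant property and pull the result back to $\mathbb T$. Call this polynomial $g_b$. For a bad block put $g_b=1$. In both cases $\|g_b\|_{C^2}\le d^Ce^{d^2}$. On the support of $\chi_b$ we have $g_b\ge f$, with equality at the points of $\Theta\setminus W$. Define
$$g=\sum_bw_bg_b,\qquad e=\sum_bw_b\chi_b(g_b-f),\qquad f'=\sum_bw_b(1-\chi_b)(f-g_b).$$
Then $f=g-e+f'$. The function $e$ is nonnegative and vanishes on $\Theta\setminus W$. The polynomial $g$ has degree at most $(1-1/d)n$. By (E.1), $\|f'\|_{C^2}\le1/2$.

Repeat the construction with $f'$ and sum the resulting geometric series. We obtain a majorant of $f$, of degree at most $(1-1/d)n$, that equals $f$ on $\Theta\setminus W$. So this set is certified in that degree. ∎

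## F Proof of Theorem 2.3

Here $N=d^{o(d)}$, and constants may depend on $\varepsilon$. For (a), apply Proposition 2.8 with $\rho=(1-\varepsilon)/(d\log d)$ and $\eta=\varepsilon/2$. Then (2.4) tends to zero.

For (b), note that supersets of obstructed sets are obstructed. So we may take $K=\lceil(1+\varepsilon)N/(d\log d)\rceil$. Put
$$\rho=K/N,\qquad\lambda=(1+\varepsilon/4)/\rho,\qquad\sigma=\varepsilon/5,\qquad\beta=\lambda^2\rho\le(1-\sigma)d\log d .$$
Let $V=\{|\Psi|>\tau\}$. By (A.4), $\operatorname{vol}V\le d^{-d/2+o(d)}$.

Let $\chi$ be $\Psi1_{V^c}$ minus its mean, and let $\Gamma=\chi*\chi$. Then $|\chi|\le2\tau$ and $\|\chi\|_2\le1$. Both $\Psi*\chi$ and $\Gamma$ equal $\Psi-1/N+O(\operatorname{vol}V)$ uniformly. In particular $|\Gamma|\le\min(1,|\Psi|+2/N)$.

Consider the positive function
$$\nu(x)=\prod_{k=1}^K\big(1+\lambda\chi(x-\theta_k)\big)=\sum_{j\ge0}\nu_j(x),$$
where $\nu_j$ is the term of degree $j$ in $\lambda$. Terms of different degrees are uncorrelated, and
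$$|\mathbb E\nu_j(0)\nu_j(w)|=\binom Kj\big(\lambda^2|\Gamma(w)|/N\big)^j\le(\beta|\Gamma(w)|)^j/j! . \tag{F.1}$$
We have $\Psi*(\nu_0+\nu_1)=\lambda\sum_k\Psi_{\theta_k}-\varepsilon/4+o(1)$ uniformly. We will prove that
$$\Big\|\Psi*\sum_{j\ge2}\nu_j\Big\|_\infty\to0\quad\text{in probability}. \tag{F.2}$$
It follows that $\lambda\sum_k\Psi_{\theta_k}=\Psi*(\nu+\varepsilon/4+e)$ for some $e\in H$ with $\|e\|_\infty\to0$ in probability. The density $(\nu+\varepsilon/4+e)/\lambda$ then shows that $\Theta$ is obstructed.

We split the sum in (F.2) at $j_1=\lceil M^4\log d\rceil=d^{o(1)}$.

**A moment inequality.** We use a version of the hypercontractive inequality of [KLLM24], and include its proof. Let $p$ be even, let $a$ be a vector in a Hilbert space, and let $X$ be a centered random vector. Then
$$\mathbb E\|a+X/p\|^p\le\|a\|^p+\sum_{l=2}^p\frac{\|a\|^{p-l}\mathbb E\|X\|^l}{l!}\le\big(\|a\|^2+\mathbb E\|X\|^2\big)^{p/2}+\mathbb E\|X\|^p .$$
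The second step uses $\|a\|^{p-l}\|X\|^l\le\|a\|^{p-2}\|X\|^2+\|X\|^p$.

Let $f=\sum_{|S|=j}F(\theta_S)$, where $F$ is symmetric and centered in each variable. Apply the inequality to one variable at a time. In each resulting term, that variable is either absorbed into the Hilbert norm or frozen. This gives
$$p^{-jp}\,\mathbb Ef^p\le\sum_{|I|\le j}\mathbb E_{\theta_I}\Big(\mathbb E_{\theta_{I^c}}\Big[\sum_{S\supset I}F(\theta_S)\Big]^2\Big)^{p/2}.$$
The terms of the inner sum are orthogonal, and $K<N$. Therefore
$$(\mathbb Ef^p)^{1/p}\le(pN^{1/p})^j\max_{0\le i\le j}\ \sup_{z_1,\dots,z_i}\|F(z_1,\dots,z_i,\cdot)\|_{L^2(\mathbb T^{j-i})}. \tag{F.3}$$

**Degrees $2\le j\le j_1$.** For fixed $x$, we have $\Psi*\nu_j(x)=\lambda^jf$ with
$$F(z_1,\dots,z_j)=\int\Psi(x-w)\prod_{l=1}^j\chi(w-z_l)\,dw .$$
Freeze $i$ variables and put $a(w)=\Psi(x-w)\prod_{l\le i}\chi(w-z_l)$. Then $\|a\|_2\le(2\tau)^i$. The square of the norm on the right of (F.3) is $\langle a,\Gamma^{j-i}*a\rangle$, where the power is pointwise.

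Since $\int D^2=1$ and $\int D^4=(2M^2+1)/3M^2\le19/27$, we have $\int|\Psi|^3\le0.84^d$. There are four cases.

- If $j-i\ge3$, the square is at most $\int|\Gamma|^3\le C\,0.84^d$.
- If $(i,j)=(0,2)$, it equals $\int\Gamma^2\Psi\le C\,0.84^d$.
- If $i\ge1$ and $j-i\in\{1,2\}$, it is at most $2(2\tau)^{2i}$, because convolution with $\Gamma$ or $\Gamma^2$ has norm at most $2$ on $L^2$.
- If $i=j$, then $|F|\le(2\tau)^{j-1}$.

Taking $p=2d^2$, we get
$$\Big(\mathbb E\Big|\sum_{j=2}^{j_1}\Psi*\nu_j(x)\Big|^p\Big)^{1/p}\le C\sum_{j=2}^{j_1}d^{4j}\big((2\tau)^{j/3}+0.92^d\big)\le1/d .$$
A $1/d$-net of $\mathbb T$ has fewer than $2^p$ points. So the supremum over $x$ tends to zero in probability.

**Degrees above $j_1$.** Let $S=\sum_{j>j_1}\nu_j$. Since
$$\|\Psi*S\|_\infty\le N^{-1}\sum_\xi\Big|\int S(x)e^{-i\xi\cdot x}dx\Big|,$$
it suffices to show that each of these integrals has expected modulus $o(1)$, uniformly in $\xi$. We use a truncated second moment, as in [B17].

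Put $\Lambda=d^{(1-\sigma/2)d/2}$, $\nu^+=\nu1_{\nu>\Lambda}$ and $\alpha=\sigma/4$. Fix $w\notin V$, and let $A=\lambda\chi(\theta_1)$ and $B=\lambda\chi(w-\theta_1)$. These variables are centered and uniformly $o(1)$. They satisfy
$$K\mathbb EA^2=K\mathbb EB^2\le\beta,\qquad K|\mathbb EAB|=\beta|\Gamma(w)|=o(1).$$
By Taylor expansion, both $\mathbb E\nu(0)^{1+\alpha}$ and $\mathbb E\nu(0)^{1+\alpha}\nu(w)$ are at most $\exp((1+o(1))\alpha(1+\alpha)\beta/2)$. Since $\nu^+\le\Lambda^{-\alpha}\nu^{1+\alpha}$ and $(1+\alpha)(1-\sigma)\le1-3\sigma/4$,
$$\mathbb E\nu^+(0)\le d^{-cd},\qquad\mathbb E\nu^+(0)\nu(w)\le d^{-cd}. \tag{F.4}$$

Cauchy's coefficient formula on the circle $|\zeta|=1/\beta$ gives
$$\mathbb E\nu(0)\nu_j(w)^2\le\beta^{2j}\max_\zeta\big(\mathbb E(1+A)|1+\zeta B|^2\big)^K\le e^4\beta^{2j}.$$
For $j\le j_1$ this is $e^{o(d)}$. Now $|S|\le\nu+\sum_{j\le j_1}|\nu_j|$. So Cauchy–Schwarz and (F.4) yield $\mathbb E\nu^+(0)|S(w)|\le d^{-cd}$, with a smaller $c$.

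Let $S'=S-\nu^+$. For $w\notin V$, these estimates and (F.1) give
$$|\mathbb ES'(0)S'(w)|\le(\beta|\Gamma(w)|)^{j_1}+3d^{-cd}.$$
For $w\in V$ we use $S'=\nu1_{\nu\le\Lambda}-\sum_{j\le j_1}\nu_j$ and $\mathbb E\nu(0)=1$, which give $\mathbb ES'(0)^2\le3\Lambda$. By stationarity,
$$\mathbb E\Big|\int S'e^{-i\xi\cdot x}dx\Big|^2\le3N\Lambda\operatorname{vol}V+3N^2d^{-cd}+N\beta^{j_1}\int|\Gamma|^{j_1}.$$
The first term is at most $d^{-\sigma d/4+o(d)}$, and the second tends to zero. By (A.2), the third is at most
$$N(2\beta)^{j_1}(C/j_1)^{d/2}+N^2(4\beta/N)^{j_1}.$$
This tends to zero, because $(C/j_1)^{d/2}\le N^{-2}(C/\log d)^{d/2}$ and $(2\beta)^{j_1}=e^{o(d)}$. Finally $\mathbb E\int\nu^+\le Nd^{-cd}\to0$. This proves (F.2). ∎

## G Proof of Theorem 2.4

Consider one coordinate. With $\zeta=\tan(\pi x/M)$, the functions $e_l=\zeta^l/(1+\zeta^2)^n$, $0\le l\le2n$, are a basis of the trigonometric polynomials of degree $n$.

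The span of an extended $T$-system has a basis
$$p_l(t)=(t-t^0)^l+O(|t-t^0|^{2n+1}),\qquad0\le l\le2n .$$
The smooth function $v=p_{2n}/(t-t^0)^{2n}$ is positive on $[0,1]$, since $p_{2n}$ has no further zeros. Substitute $t=t^0+h\zeta$ and define
$$e_{l,h}=\frac{h^{-l}p_l(t)}{v(t)(1+\zeta^2)^n}.$$
Then $e_{2n,h}=e_{2n}$. For $l<2n$ we have $|1/v-1|\le Ch|\zeta|$ and $|h^{-l}p_l-\zeta^l|\le Ch\zeta^{2n}$, with constants depending on the system. So $e_{l,h}-e_l=O(h)$ uniformly for $t\in[0,1]$. The convergence is in $C^2$ on bounded sets of $\zeta$.

Taking tensor products gives a linear bijection $g\mapsto g_h$ from $H$ onto the span of the measurement functions divided by a positive function. As $h\to0$, $g_h-g\to0$ uniformly on the domain of $g_h$, and in $C^2$ near $\Theta$. These domains exhaust a dense subset of $\mathbb T$.

Suppose $\Theta$ is certified by $Q$. The jet map on $\Theta$ is surjective, and it remains so for the functions $g_h$ when $h$ is small. We can therefore choose $g^{(h)}\to Q$ such that $(g^{(h)})_h$ has zero jets on $\Theta$. Near $\Theta$ its Hessian is positive definite. Elsewhere it is positive by uniform convergence. Uniqueness follows as after Definition 2.1.

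Suppose instead that uniqueness holds along a sequence $h\to0$. The image of the true measure cannot be interior to the cone of images of nonnegative measures. Otherwise we could subtract a small multiple of the image of Lebesgue measure and obtain a second solution. A supporting hyperplane thus gives $g^{(h)}\in H$ of norm one such that $(g^{(h)})_h$ is nonnegative and vanishes on $\Theta$.

A limit point of $g^{(h)}$ is a nonzero $g\ge0$ in $H$ that vanishes on $\Theta$. If $\Theta$ were obstructed, we would have $0=\sum_\theta g(\theta)=\int g\,d\nu>0$, a contradiction. ∎

## H Proof of Theorem 3.1

Every $g\in H$ equals $\sum_pg(p)\Psi_p$, so
$$\Big|\int g\,d(\hat\mu-\mu)\Big|\le\|g\|_\infty\Delta .$$
Since $M\le d^{1/10}$ for large $d$, Proposition 2.8 gives a certificate with $c_\varepsilon m_\Theta\le Q\le C$. Taking $g=Q$ proves the first bound.

The same proposition gives $\ell_k\in H$ of norm at most $2$, with jet $(1,0)$ at $\theta_k$ and zero jets at the other sources. By (A.1), $\|\ell_k\|_{C^2}\le C$. The unit balls around the sources are disjoint, so $|\ell_k-1_{B(\theta_k,1)}|\le Cm_\Theta$. Therefore
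$$\big|\hat\mu(B(\theta_k,1))-a_k\big|\le\Big|\int\ell_k\,d(\hat\mu-\mu)\Big|+C\int m_\Theta\,d\hat\mu\le C_\varepsilon\Delta .\qquad∎$$
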